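# Trading Margin for Reasonable Points in Learning via Similarity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Srebro (2008) measure a similarity function by its margin $\gamma$ and the mass $\tau$ of its reasonable points. They learn from roughly $L=\log(1/\tau)/\gamma^2$ labeled and $U=1/(\gamma^2\tau)$ unlabeled examples. We ask at what rate one parameter can be exchanged for the other by redesigning the similarity function, and we answer this up to constant factors. First, for every finite class and atomless distribution, any exchange that improves neither $L$ nor $U$ is possible. Second, nothing else holds in general: *every* monotone tradeoff between $L$ and $U$ is the optimal tradeoff of some class, even at error rates close to $1/2$. Up to logarithmic factors, this is also the true sample tradeoff of the $L_1$ learning rule on that class.

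We then compute the tradeoff for familiar classes. For quadratic polynomials over $\mathbb F_2^n$, the best squared margin in hinge loss is $\Theta(\min\{1,2^{\sqrt{2\log(1/\tau)}-n}\})$. For size-$n$ decision trees on the $n$-cube it is the margin $\Theta(1/\log n)$, and not $1$ as previously stated, that is optimal. For classes of juntas, we reduce the optimization over all similarity functions to a convex program on the relevant variables alone.

## 1 Introduction

A pairwise similarity function is a convenient way to give a learner prior knowledge, and it need not be a valid kernel to be useful (Balcan & Blum, 2006). In the theory of Balcan, Blum and Srebro (2008), a similarity function is good if the labels of most examples can be predicted, with margin $\gamma$, from their average signed similarity to a set of "reasonable points" of mass $\tau$. Up to logarithmic factors, learning to constant accuracy then takes

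$$L(\gamma,\tau)=\frac{\log(1/\tau)}{\gamma^2}\ \text{ labeled and }\ U(\gamma,\tau)=\frac1{\gamma^2\tau}\ \text{ unlabeled examples.}$$

The quantity $U$ also governs the running time.

Balcan et al. (2008) show that, under a sufficiently spread distribution, every finite class $C$ admits margin $1$ with mass $1/(2|C|)$. This makes $L$ logarithmic in $|C|$, which margin bounds for kernels cannot always match. However, it makes $U$ as large as the class itself. A designer with a smaller budget needs to know what lies between the extremes. If we insist on ten times as many reasonable points, how much margin must we give up? Can a class with a good kernel always be given few labels and few unlabeled examples at once? In general, what can the best margin look like as a function of $\tau$?

In this work we answer these questions in two steps.

First, two exchanges are always available. Multiplying $\tau$ by $k$ costs a factor of only $O(\sqrt k)$ in the margin. Raising $\tau$ to the power $k$ gains a factor $\Omega(\sqrt k)$, until the margin is constant. The first exchange preserves $U$ and the second preserves $L$.

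Second, these are the only general laws. Any set of parameters that is closed upward in $(L,U)$ is, up to a constant factor in $\gamma$, exactly the achievable set of some finite class. Additional unlabeled data may therefore save labels at any rate, including in a series of arbitrary jumps. The lower bound applies to the $L_1$ learning rule itself, with any similarity function, whether or not that function has a margin.

The classes in this characterization are random, so we also study explicit ones.

- For quadratic polynomials over $\mathbb F_2^n$, dividing $L$ by $2^{t-o(t)}$ requires multiplying $U$ by $2^{t^2/2-O(t)}$, and this suffices.
- For decision trees, the best margin is linear in $\log(1/\tau)$ until the instance space runs out of points. This corrects a remark of Balcan et al. (2008, Section 5).
- For any function of $k$ unknown variables, essentially optimal similarity functions are obtained by applying the first exchange to features that read only a few variables. The comparison has no additive error, so it remains informative at exponentially small margins.

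Earlier lower bounds that hold for all feature maps concern dimension or Euclidean margin (Ben-David et al., 2003; Linial & Shraibman, 2009; Kamath et al., 2020). Kamath et al. note that $L_1$ regularization can learn any finite class using $|C|$ features, and do not study it further. Tradeoffs between the number of features and their $L_1$ weight are known for monomial features (Klivans & Servedio, 2006; Servedio et al., 2012; Bun & Thaler, 2015). Kelner et al. (2023) study a related question for linear features in sparse regression. Our bounds allow arbitrary features and treat the whole curve.

There is also a connection with one-way communication. A reasonable point acts like a correctly guessed message of $\log(1/\tau)$ bits (cf. Arunachalam et al., 2023), and $\gamma$ acts like the bias of the protocol. In that language, our result on juntas is a lifting theorem for arbitrarily small bias. The one-way lifting theorems of Mande et al. (2022) treat deterministic and bounded-error protocols, with a different gadget.

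**Structure of this paper:** Section 2 fixes notation. Section 3 proves the two exchange laws, and Section 4 shows that there are no others. Section 5 treats quadratic polynomials and decision trees, and Section 6 treats juntas.

## 2 Background and Notation

Let $D$ be a distribution on a standard Borel space $X$, and let $C$ be a finite class of targets $f:X\to\{\pm1\}$. We write $\langle f,g\rangle=\mathbf E_{x\sim D}[f(x)g(x)]$, and $\log$ is to base 2. A *similarity function* is any measurable $K:X\times X\to[-1,1]$.

**Definition 1 (Balcan et al., 2008)** *Given $K$, a target $f$, and a random indicator $R(x')$ of reasonable points, define the* score
$$g_f(x)=\mathbf E_{x'\sim D}[f(x')K(x,x')\mid R(x')].$$
*We call $K$ **$(\epsilon,\gamma,\tau)$-good** for $C$ if every $f\in C$ has an $R$ with $\Pr[R]\ge\tau$ and $\Pr_x[f(x)g_f(x)<\gamma]\le\epsilon$. It is **good in hinge loss** if the last condition is replaced by $\mathbf E_x[1-f(x)g_f(x)/\gamma]_+\le\epsilon$.*

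Throughout, $\gamma\in(0,1]$ and $\tau\in(0,1/2]$. The two notions agree when $\epsilon=0$. Under either one, scaling $K$ yields any smaller margin. Goodness in hinge loss implies

$$\langle f,g_f\rangle\ge(1-\epsilon)\gamma. \tag{2.1}$$

**Definition 2** *The **profile** $\gamma_\epsilon(\tau)$ of $(C,D)$ is the supremum of the $\gamma$ for which some $K$ is $(\epsilon,\gamma,\tau)$-good for $C$. The hinge-loss profile $\gamma^{\rm h}_\epsilon(\tau)$ is defined in the same way.*

The learning rule of Balcan et al. (2008) draws $u$ unlabeled landmarks $x'_j$ and $m$ labeled examples $x_i$, and solves the linear program

$$\min_{\|\alpha\|_1\le1/\gamma}\ \sum_{i=1}^m\Big[1-f(x_i)\sum_{j=1}^u\alpha_jK(x_i,x'_j)\Big]_+. \tag{2.2}$$

If $K$ is good in hinge loss, then $m=\tilde O(L)$ and $u=\tilde O(U)$ suffice for any constant excess error (their Corollary 12).

As in their construction for finite classes, our similarity functions may be asymmetric and may depend on $C$ and $D$. Unless stated otherwise we assume that $D$ is *atomless*, which is the limiting case of their requirement that $D$ be unconcentrated. Appending one irrelevant attribute, uniform on $[0,1]$, always ensures this.

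## 3 Two Ways to Trade Margin and Mass

It is convenient to work with an intermediate notion in which features are not tied to points of $X$.

**Definition 3** *Let $M\ge1$. An **$M$-representation** of a family $(g_f)_{f\in C}$ consists of a random element $\omega$ of a standard Borel space, features $\phi_\omega:X\to[-1,1]$, and weights $a_f(\omega)$, such that*
$$g_f(x)=\mathbf E_\omega[a_f(\omega)\phi_\omega(x)],\qquad \mathbf E|a_f|\le1,\qquad |a_f|\le M.$$

The following translations are proved in Appendix A.

**Lemma 4**

1. *For any $D$, scores obtained from reasonable sets of mass at least $\tau$ have a $(1/\tau)$-representation with $\omega\sim D$.*
2. *The families having $M$-representations are closed under convex combinations, and under multiplying each $g_f$ by its own constant in $[0,1]$. One may always take features in $\{\pm1\}$ and weights in $\{0,\pm M\}$.*
3. *An $M$-representation can be replaced by a $2M$-representation with features in $\{\pm1\}$, $a_f\ge0$ and $\mathbf Ea_f=1$.*
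4. *If $D$ is atomless, a family with an $M$-representation is the family of scores of a similarity function, with reasonable sets of mass $1/(2M)$.*

We can now state the exchange laws.

**Theorem 5** *Suppose $C$ has an $(\epsilon,\gamma,\tau)$-good similarity function. Then it also has one that is*

1. *$\big(\epsilon,\ \frac1{17}\gamma\sqrt{\tau/\tau'},\ \tau'\big)$-good, for any $\tau\le\tau'\le1/2$;*
2. *$\big(\epsilon,\ \frac18\min\{1,\gamma\sqrt{\log\tau'/\log\tau}\},\ \tau'\big)$-good, for any $\tau'\le\tau$.*

*In particular, it has an $(\epsilon,\gamma'/17,\tau')$-good one whenever $L(\gamma',\tau')\ge L(\gamma,\tau)$ and $U(\gamma',\tau')\ge U(\gamma,\tau)$. Parts 1 and 2 also hold in hinge loss, with $2\epsilon$ in the conclusion of part 2.*

Both laws come from majority votes. For odd $k$, let $\mu_k=2^{1-k}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. For $y\in\{\pm1\}^k$ and uniform random signs $s_i$,

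$$\mathbf E_s\big[s_i\,\mathrm{Maj}(s_1y_1,\dots,s_ky_k)\big]=\mu_ky_i. \tag{3.1}$$

This identity underlies classical random access codes (Ambainis et al., 2008).

Let $P_k(v)$ be the expected majority of $k$ independent signs of mean $v$. Then $P_k'(v)=k\mu_k(1-v^2)^{(k-1)/2}$. So $P_k$ is odd, increasing, and concave on $[0,1]$. Since $(1-1/k)^{k-1}\ge1/e$, we have

$$P_k(v)\ge\tfrac25\min\{1,\sqrt k\,v\}\qquad(0\le v\le1). \tag{3.2}$$

To gain mass, we pack $k$ features into one. The packed feature is about $k$ times as likely to contain a useful component, and that component is weakened by a factor of only about $\sqrt k$.

**Lemma 6** *If $(g_f)$ has an $M$-representation and $1\le M'\le M$, then $\big(\frac1{12}\sqrt{M'/M}\,g_f\big)$ has an $M'$-representation.*

**Proof:** Take features in $\{\pm1\}$ and weights in $\{0,\pm M\}$, so that $p_f=\Pr[a_f\ne0]\le1/M$. Let $k$ be the largest odd integer at most $M/M'$. Then $k\ge M/(3M')$. Draw independent $\omega_1,\dots,\omega_k$ and uniform signs $s_1,\dots,s_k$, and set
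$$\Phi(x)=\mathrm{Maj}\big(s_1\phi_{\omega_1}(x),\dots,s_k\phi_{\omega_k}(x)\big),$$
$$A_f=\frac1{3k}\sum_{i=1}^k s_i\,a_f(\omega_i)\,\mathbf 1[a_f(\omega_j)=0\text{ for all }j\ne i].$$
At most one term of the sum is nonzero, so $|A_f|\le M/(3k)\le M'$. Also $\mathbf E|A_f|\le1$. By (3.1),
$$\mathbf E[A_f\Phi(x)]=\tfrac13\mu_k(1-p_f)^{k-1}g_f(x).$$
As $p_f\le1/k$, the coefficient is at least $1/(3e\sqrt{2k})\ge\frac1{12}\sqrt{M'/M}$. Scale each $A_f$ down to obtain equality. ■

To gain margin, we use ordinary amplification.

**Lemma 7** *If $(g_f)$ has an $M$-representation and $k$ is odd, then $(P_k\circ g_f)$ has a $(2M)^k$-representation.*

**Proof:** Start from the representation in Lemma 4(3), and draw $\omega_1,\dots,\omega_k$ independently. Use the feature $\mathrm{Maj}(\phi_{\omega_1},\dots,\phi_{\omega_k})$ and the weight $\prod_ia_f(\omega_i)$. This weight is a probability density, under which the $\phi_{\omega_i}(x)$ are independent signs of mean $g_f(x)$. ■

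**Proof (of Theorem 5):** For part 1, apply Lemmas 4 and 6 with $M=1/\tau$ and $M'=1/(2\tau')$. All scores are multiplied by the same factor, and $12\sqrt2<17$.

For part 2, let $r=\log\tau'/\log\tau$. If $r<3$, the original function suffices. Otherwise let $k\ge r/9$ be the largest odd integer at most $r/3$. Lemmas 4 and 7 give scores $P_k\circ g_f$ with mass $(\tau/2)^k/2\ge\tau^{3k}\ge\tau'$. By (3.2), the new margin is $P_k(\gamma)\ge\frac18\min\{1,\gamma\sqrt r\}$.

For hinge loss we claim that $[1-P_k(v)/P_k(\gamma)]_+\le2[1-v/\gamma]_+$. For $v\ge0$ this follows from monotonicity and concavity. For $v<0$ it follows from $P_k(|v|)/P_k(\gamma)\le\max\{1,|v|/\gamma\}$. ■

**Note 1:** A $(1/\tau)$-representation has $\mathbf Ea_f^2\le1/\tau$. Hence the kernel $\mathbf E_\omega[\phi_\omega(x)\phi_\omega(x')]$ has margin $\gamma\sqrt\tau=U^{-1/2}$, and $U$ is never below the best margin bound for kernels. The endpoint $M'=1$ of Lemma 6 can be viewed as the known passage from such a kernel to a one-bit protocol (Linial & Shraibman, 2009).

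## 4 Every Remaining Tradeoff Occurs

Theorem 5 says that, up to a factor 17 in the margin, the achievable pairs of any class form a set of the following kind.

**Definition 8** *A nonempty set $\mathcal A\subseteq(0,1]\times(0,1/2]$ is **admissible** if, along with any pair, it contains every pair whose values of $L$ and $U$ are both at least as large.*

For example, $\{L\ge\Lambda(U)\}$ is admissible for every nonincreasing real function $\Lambda$. By the intermediate value theorem on $\tau\in[1/U,1/2]$, every point with $1\le\log U\le L\le U/2$ is attained by some pair. So the boundary of an admissible set can be any nonincreasing curve in this region.

We now show that every admissible set arises. To cover learning without any margin assumption, we use a weaker notion than goodness.

**Definition 9** *For $1\le m\le u$, the class $C$ is **$(\epsilon,m,u)$-sparse** if there are random functions $\phi_1,\dots,\phi_u:X\to\mathbb R$, not depending on the target, with the following property. Each $f\in C$ has a random linear combination $g$ of at most $m$ of them such that $\mathbf E\Pr_x[f(x)g(x)\le0]\le\epsilon$.*

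**Theorem 10** *For every admissible $\mathcal A$ there is a finite class $C$, under the uniform distribution on $[0,1)$, such that the following hold for all $\epsilon<1/2$. Here $c_\epsilon>0$ depends only on $\epsilon$.*

1. *If $(\gamma,\tau)\in\mathcal A$, then $C$ has a $(0,\gamma/48,\tau)$-good similarity function.*
2. *If $C$ has an $(\epsilon,\gamma,\tau)$-good similarity function, then $(c_\epsilon\gamma,\tau)\in\mathcal A$.*
3. *If $C$ is $(\epsilon,m,u)$-sparse, then some pair in $\mathcal A$ has $U\le u/c_\epsilon$ and $L\le m\ln(eu/m)/c_\epsilon$.*

In standard form, the program (2.2) has $m+1$ constraints. A basic solution therefore has at most $m+1$ nonzero coefficients. So part 3 bounds the labeled and unlabeled samples that this rule needs when it returns a basic solution, for every $K$ and every regularization level. Part 1 matches the bound up to factors polylogarithmic in $u$.

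Our building block is a class that requires either about one feature per target or a nearly complete description of each target. We obtain it by counting sign patterns, following Alon et al. (1985) and Ben-David et al. (2003). Miltersen (1993) proves a similar dichotomy for data structures.

**Lemma 11** *There are constants $c(\epsilon)\in(0,1]$, for $\epsilon<1/2$, such that for all $n,d\ge1$ some $F\in\{\pm1\}^{n\times d}$ has the following property for every $\epsilon<1/2$. Let $1\le m\le u$ and $G=W\Phi$, where $\Phi\in\mathbb R^{u\times d}$ and each row of $W\in\mathbb R^{n\times u}$ has at most $m$ nonzero entries. If $F_{ij}G_{ij}>0$ for at least a $1-\epsilon$ fraction of the entries, then*
$$u\ge c(\epsilon)\,n\qquad\text{or}\qquad m\ln(eu/m)\ge c(\epsilon)\,d.$$

**Proof:** We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $N$ polynomials of degree at most $\Delta$ in $v\le N$ real variables have at most $(8e\Delta N/v)^v$ sign patterns in $\{-,0,+\}^N$.

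Choose $F$ uniformly, and put $N=nd$. For $\eta=2^{-i}$ with $i\ge1$, pick $0<c\le\eta^2$ such that $c^2+c+2c\ln(8e/c)\le\eta^2$. We count the sign patterns of all $G$ with $u<cn$ and $m\ln(eu/m)<cd$.

There are at most $c^2N$ choices of $(u,m)$. For each, there are at most $\binom um^n\le e^{cN}$ choices of row supports. Given these, the entries of $G$ are quadratic polynomials in $ud+nm\le2cN$ variables, so they have at most $(8e/c)^{2cN}$ patterns. The total is at most $e^{\eta^2N}$.

By Hoeffding's inequality, a fixed pattern agrees with $F$ on at least $(1/2+\eta)N$ entries with probability at most $e^{-2\eta^2N}$. No such $G$ exists unless $N>c^{-2}\ge\eta^{-4}$. Thus the failure probability for this $\eta$ is at most $e^{-4^i}$, and these probabilities sum to less than 1. Given $\epsilon$, use the constant belonging to some $\eta\le1/2-\epsilon$. ■

**Proof (of Theorem 10):** For $j\ge0$, let
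$$\lambda_j=\inf\{L(\gamma,\tau):(\gamma,\tau)\in\mathcal A,\ U(\gamma,\tau)\le2^j\}\in[1,\infty],$$
and let $d_j$ be the largest power of 2 that is at most $\min\{\lambda_j,2^j\}$. Take a $2^j\times d_j$ matrix from Lemma 11. Let $C_j$ consist of its rows, viewed as step functions on $d_j$ equal intervals, and set $C=\bigcup_jC_j$. The $\lambda_j$ are nonincreasing and eventually finite. So the $d_j$ are bounded and $C$ is finite.

*Part 1.* Fix $(\gamma,\tau)\in\mathcal A$, with values $L$ and $U$, and put $\ell=\log(1/\tau)$. We split $C$ into two groups.

The classes $C_j$ with $2^j<U$ contain fewer than $2U$ functions in all. Using these functions themselves as features gives a $2U$-representation of them. Lemma 6 turns it into a $1/(2\tau)$-representation of the functions $\gamma f/24$.

The remaining classes have $d_j\le\lambda_j\le L$. Their partitions are nested. After splitting one interval if necessary, all their members are therefore constant on the cells of a single partition with an odd number $k\le2L$ of cells. For uniform $s\in\{\pm1\}^k$, let $\phi_s$ equal $s_i$ on cell $i$. Let $a_f(s)=\mathrm{Maj}(s_1f_1,\dots,s_kf_k)$, where $f_i$ is the value of $f$ on cell $i$. By (3.1), this is a 1-representation of $(\mu_kf)$, and $\mu_k\ge1/(2\sqrt L)$.

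Let $r$ be the largest odd integer at most $\max\{1,\ell-1\}$, so that $r\ge\ell/4$. We obtain a $1/(2\tau)$-representation of $(P_r(\mu_k)f)$, directly if $r=1$ and by Lemma 7 otherwise. By (3.2), $P_r(\mu_k)\ge\gamma/10$.

Give the targets outside each group weight zero, and average the two representations. Every target then has margin at least $\gamma/48$ everywhere, and Lemma 4(4) applies.

*Part 3.* Write $c=c(\epsilon)$ and $m'=m\ln(eu/m)\le u$. Let $j$ be least with $c2^j>u$, so that $2^j\le2u/c$. Choose one uniform point from each of the $d_j$ intervals. The expected fraction of errors, over the rows of the $j$th matrix and these points, is at most $\epsilon$. Fix an outcome for which the fraction is at most $\epsilon$. Lemma 11 gives
$$cd_j\le m'\le u<c2^j.$$
Hence $d_j<2^j$, which forces $\lambda_j<2d_j\le2m'/c$. So some pair in $\mathcal A$ has $U\le2u/c$ and $L\le2m'/c$.

*Part 2.* We sample landmarks as in Balcan et al. (2008, Theorem 8). Put
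$$\eta=\frac{1/2-\epsilon}3,\qquad m=\Big\lceil\frac{2\ln(1/\eta)}{\gamma^2}\Big\rceil,\qquad u=\Big\lceil\frac m{\eta\tau}\Big\rceil.$$
Draw an infinite sequence of landmarks, and average $f(x')K(\cdot,x')$ over the first $m$ reasonable ones. By Markov's inequality, these all lie among the first $u$ landmarks except with probability $\eta$. By Hoeffding's inequality, the average errs on a given point of margin at least $\gamma$ with probability at most $\eta$.

Thus $C$ is $(1/2-\eta,m,u)$-sparse, with $u=O_\epsilon(U(\gamma,\tau))$ and $m\ln(eu/m)=O_\epsilon(L(\gamma,\tau))$. By part 3, there is a $B=B(\epsilon)\ge1$ such that some pair in $\mathcal A$ has values at most $B\cdot L(\gamma,\tau)$ and $B\cdot U(\gamma,\tau)$. These are the values of $(\gamma/\sqrt B,\tau)$, which therefore lies in $\mathcal A$. Finally, let $c_\epsilon$ be the smaller of the constants obtained in parts 2 and 3. ■

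**Note 2:** Lemma 11 also shows how abruptly the theory changes when points become scarce. Under the uniform distribution on $d$ points, every class with at most $d$ members admits margin 1 (Balcan et al., 2008, Theorem 14). Now fix $\epsilon<1/2$, let $\eta$ be as above, and take the matrix with $n=\lfloor d/c(1/2-\eta)\rfloor+1$ rows. Any similarity function supplies only $u=d$ features. Sampling reasonable points gives error at most $1/2-\eta$ with $m=O(1/\gamma^2)$ of them, and the lemma forces $m=\Omega(d)$. So a constant factor more targets can reduce the best margin from $1$ to $O(1/\sqrt d)$.

## 5 Profiles of Explicit Classes

Balcan et al. (2008) separate similarity functions from kernels using parities. We first show that moving to degree two produces a gradual tradeoff between $L$ and $U$.

**Theorem 12** *Let $C$ consist of the functions $(-1)^q$, where $q$ is a polynomial of degree at most 2 on $\mathbb F_2^n$. Let $D$ be uniform, with an irrelevant attribute appended. For fixed $\epsilon\in[0,1)$ and all $\tau\le1/2$,*
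$$\gamma^{\rm h}_\epsilon(\tau)^2=\Theta\Big(\min\big\{1,\ 2^{\sqrt{2\log(1/\tau)}-n}\big\}\Big).$$

**Proof:** Write $\ell=\log(1/\tau)$. For the upper bound we use a moment calculation of the kind familiar for stabilizer states (Gross et al., 2021).

Fix $|\phi|\le1$ and an integer $t\ge1$, and draw $f$ uniformly from $C$. For points $x_1,\dots,x_{2t}$, the expectation $\mathbf E_f\prod_if(x_i)$ is 1 if $\sum_iq(x_i)=0$ for all $q$, and is 0 otherwise. In the first case, the $n$ rows of the matrix with columns $x_i$ span a self-orthogonal binary code of length $2t$.

Every such code lies in a self-dual code, and there are $\prod_{i=1}^{t-1}(2^i+1)\le2^{t^2/2}$ self-dual codes of this length (MacWilliams & Sloane, 1977, Chapter 19). A given one contains $n$ random rows with probability $2^{-tn}$. Therefore
$$\mathbf E_f\langle\phi,f\rangle^{2t}\le2^{t^2/2-tn}.$$

In a $2^\ell$-representation, the weights have $L_{2t/(2t-1)}$ norm at most $2^{\ell/2t}$. So (2.1) and Hölder's inequality give
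$$(1-\epsilon)^2\gamma^2\le\big(\mathbf E_{f,\omega}[a_f(\omega)\langle\phi_\omega,f\rangle]\big)^2\le2^{\ell/t+t/2-n}.$$
For $t=\lceil\sqrt{2\ell}\rceil$, the right side is at most $\sqrt2\cdot2^{\sqrt{2\ell}-n}$.

For the lower bound, we use the class itself as the set of features. Let $t=n-2h$, where $0\le h\le n/2$ is an integer, and let $B_h=\{f\in C:\mathbf Ef=2^{-h}\}$. Sloane and Berlekamp (1970) show that
$$|B_h|=2^{h(h+1)}\frac{\prod_{i=t+1}^n(2^i-1)}{\prod_{i=1}^h(4^i-1)}.$$
Since $\prod_{i\ge1}(1-2^{-i})\ge1/4$ and $|C|=2^{1+\binom{n+1}2}$, we get $|B_h|/|C|\ge2^{-\binom{t+1}2-3}$.

Draw $\phi$ uniformly from $C$. Give it weight $|C|/|B_h|$ if $f\phi\in B_h$, and weight 0 otherwise. The set $B_h$ is invariant under translations of $\mathbb F_2^n$, so the average of its members is the constant $2^{-h}$. We have thus represented $2^{-h}f$. By Lemma 4(4), we obtain zero loss with $\gamma^2=2^{t-n}$ and mass $2^{-\binom{t+1}2-4}$.

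If $\ell\ge5$, take the largest allowed $t$ with $\binom{t+1}2+4\le\ell$. Either $t=n$, or $\binom{t+3}2+4>\ell$ and hence $t\ge\sqrt{2\ell}-4$. The case $\ell<5$ follows from the case $\ell=5$ by Theorem 5. ■

With $N=2^n$ and $t=\sqrt{2\log(1/\tau)}\le n$, the optimal values are
$$L=\Theta(t^22^{-t}N),\qquad U=\Theta(2^{t^2/2-t}N).$$
So $U=O(N)$ is achievable, and $L=O(\log^2N)$ is achievable. However, every similarity function with $U\le N^{O(1)}$ has $L\ge N^{1-o(1)}$.

We next consider size-$n$ decision trees on the $n$-cube, with no attribute appended. Balcan et al. (2008) remark that these admit margin 1 with exponentially small $\tau$. But there are $2^{\Theta(n\log n)}$ such functions and only $2^n$ points, so their Theorem 14 does not apply. The correct statement is the following.

**Theorem 13** *Let $C$ be the class of decision trees with at most $n$ leaves, under the uniform distribution on $\{\pm1\}^n$. For fixed $\epsilon\in(0,1)$, large $n$, and all $0<\tau\le n^{-64\log n}$,*
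$$\gamma^{\rm h}_\epsilon(\tau)=\Theta\left(\frac{\min\{n,\log(1/\tau)\}}{n\log n}\right).$$

**Proof:** For the upper bound, let $k$ be the power of 2 in $(n/16,n/8]$. Define a random tree $f$ that reads the first $\log k$ variables as an address $j$. It then outputs a random sign times the product of a random pair of the other variables. These choices are independent for different addresses. There are $b\ge n^2/8$ possible pairs.

For fixed $|\phi|\le1$ we have $k\langle\phi,f\rangle=\sum_jZ_j$, where $Z_j$ is the correlation of $\phi$ and $f$ conditioned on address $j$. The $Z_j$ are independent, symmetric and bounded by 1. Bessel's inequality gives $\mathbf EZ_j^2\le1/b$. With $\lambda=\ln n$,
$$\mathbf Ee^{\lambda Z_j}\le1+(\cosh\lambda-1)/b\le e^{n/b},\qquad\text{so}\qquad\mathbf E_fe^{\lambda k\langle\phi,f\rangle}\le e.$$

Given an $M$-representation of any family $(g_f)$, pass to the form in Lemma 4(3). Then $a_f(\omega)$ is a probability density for $(f,\omega)$, bounded by $2M$. Jensen's inequality gives

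$$\mathbf E_f\langle f,g_f\rangle\le\frac1{\lambda k}\ln\mathbf E_{f,\omega}\big[a_f(\omega)e^{\lambda k\langle\phi_\omega,f\rangle}\big]\le\frac{16\ln(2eM)}{n\ln n}. \tag{5.1}$$

In Lemma 4(1), $\omega$ is uniform on $2^n$ points, so $\mathbf E|a_f|\le1$ implies $|a_f|\le2^n$. We may therefore take $M=\min\{1/\tau,2^n\}$, and (2.1) gives the upper bound.

For the lower bound we may assume $\tau\ge2^{-n}$. Put
$$\Delta=\lceil\log(n/\epsilon)\rceil,\qquad m=\Big\lfloor\frac{\log(1/\tau)}{32\log n}\Big\rfloor\ge\Delta,\qquad q=\lceil n/m\rceil.$$
Take a tree for $f$ that repeats no variable on any path. Its leaves of depth greater than $\Delta$ have total mass at most $\epsilon$. Divide its leaves, from left to right, into $q$ runs of at most $m$ leaves. Let $\phi_{f,j}$ equal $f$ on inputs that reach a leaf of depth at most $\Delta$ in run $j$, and equal 0 elsewhere.

To compute $\phi_{f,j}$ we need only the internal nodes of depth less than $\Delta$ that lie above some leaf of the run. Fewer than $m$ of these have all their leaves in the run. The others lie above its first or last leaf. So $\phi_{f,j}$ is a $\{0,\pm1\}$-valued tree with at most $3m$ internal nodes. The number of such trees is $W\le(n+3)^{6m+1}\le n^{7m}$, and hence $qW\le\tau^{-1/4}\le2^{n/4}$.

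Reserve disjoint regions of $\lfloor2^n/(qW)\rfloor\ge2^{n/2}$ points, one for each pair $(j,\phi)$ with $j\le q$ and $\phi$ such a tree. Assign random signs $\sigma(x')$ to the points. By Hoeffding's inequality and a union bound, some assignment agrees with each of the $2^{O(n\log n)}$ targets on at least a quarter of every region. Set $K(x,x')=\sigma(x')\phi(x)$ for $x'$ in region $(j,\phi)$, and $K(x,x')=0$ for all other $x'$.

For the target $f$, make exactly a quarter of the mass of each region $(j,\phi_{f,j})$ reasonable, using only points where $\sigma=f$. The total mass is at least $1/(8W)\ge\tau$. The score is $\frac1q\sum_j\phi_{f,j}$, which equals $f/q$ on shallow leaves and 0 on deep ones. So the hinge loss is at most $\epsilon$ at margin $1/q\ge m/(2n)$. ■

**Note 3:** Constant margin is also impossible under the margin-violation definition, for any $\epsilon<1/2$. By Hoeffding's inequality, some odd $r=O_\epsilon(1/\gamma^2)$ has $(1-\epsilon)P_r(\gamma)\ge1/2$. Then $\langle f,P_r\circ g_f\rangle\ge1/2-\epsilon$. Lemma 7 and (5.1), with $M=2^{(n+1)r}$, give $r=\Omega(\log n)$. Hence $\gamma=O(1/\sqrt{\log n})$.

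## 6 Relation between Similarity Functions and Juntas

We now treat an arbitrary function of a few unknown variables. Fix $h:\{\pm1\}^k\to\{\pm1\}$. An example $x$ consists of $k$ blocks of $b$ uniform random signs, together with an irrelevant attribute. For $I\in[b]^k$, let $x_I=(x_{1,I_1},\dots,x_{k,I_k})$ and $f_I(x)=h(x_I)$. The class $\{f_I\}$ is essentially the pattern matrix of $h$ (Sherstov, 2011).

A feature that guesses $s$ of the relevant variables is right with probability $b^{-s}$. By Lemma 6, it can be used at mass $\tau$ at a cost of about $\max\{1,\sqrt{\tau b^s}\}$ in the margin. This suggests the following quantity, which involves only functions of $k$ bits.

**Definition 14** *For $p:\{\pm1\}^k\to\mathbb R$ and $B>0$, define the norm*
$$\|p\|_{\tau,B}=\min\sum_{S\subseteq[k]}\|p_S\|_\infty\max\big\{1,\sqrt{\tau B^{|S|}}\big\},$$
*where the minimum is over decompositions $p=\sum_Sp_S$ in which $p_S$ depends only on the coordinates in $S$. Let $J_\epsilon(\tau,B)$ be the supremum of the $\gamma\le1$ for which some $p$ with $\|p\|_{\tau,B}\le1$ has $\mathbf E_z[1-h(z)p(z)/\gamma]_+\le\epsilon$, with $z$ uniform.*

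Arbitrary features of all $kb$ variables turn out to do little better.

**Theorem 15** *For all $h,k,b$, all $\epsilon\in[0,1)$ and all $\tau\le1/2$,*
$$\tfrac1{17}\,J_\epsilon(\tau,b)\ \le\ \gamma^{\rm h}_\epsilon(\tau)\ \le\ 6\,J_\epsilon(\tau,b/k^2).$$

The upper bound uses the density-restoring partition of Göös et al. (2016, 2017), and a decay of Fourier coefficients like that of Kothari et al. (2017). Such arguments usually discard a small remainder, which creates an additive error. Here the square root in Definition 14 makes the cost of the remainder integrable, so nothing has to be discarded.

**Proof:** For the lower bound, let $p=\sum_Sp_S$, and let $c_S=\|p_S\|_\infty\max\{1,\sqrt{\tau b^{|S|}}\}$ satisfy $\sum_Sc_S\le1$. For $p_S\ne0$, guessing $I_S$ gives a $b^{|S|}$-representation of the functions $p_S(x_I)/\|p_S\|_\infty$. Apply Lemma 6 if $b^{|S|}>1/(2\tau)$, and then scale. This gives a $1/(2\tau)$-representation of $p_S(x_I)/(17c_S)$. Mixing these with weights $c_S$ represents $p(x_I)/17$, and Lemma 4(4) applies.

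For the upper bound, let $(g_I)$ be scores with hinge loss at most $\epsilon$ at margin $\gamma$, and take a $(1/\tau)$-representation of them. With $I$ uniform, define
$$p(z)=\mathbf E_I\,\mathbf E_x[g_I(x)\mid x_I=z].$$
By Jensen's inequality, $\mathbf E_z[1-h(z)p(z)/\gamma]_+\le\epsilon$. Put $\theta=k^{-2}$ and $B=\theta b$. It suffices to prove $\|p\|_{\tau,B}\le2e<6$.

We have $p=\mathbf E_\omega p_\omega$, where
$$p_\omega(z)=b^{-k}\sum_Ia_I(\omega)\,\mathbf E_x[\phi_\omega(x)\mid x_I=z].$$
Fix $\omega$. Define a measure on $[b]^k$ by $\nu(I)=b^{-k}|a_I(\omega)|\le b^{-k}/\tau$, and let $r_\omega$ be its total mass. Note that $\mathbf E_\omega r_\omega\le1$.

We partition the support of $\nu$ greedily. Suppose the remaining set has mass $r>0$. Choose a largest $T\subseteq[k]$ for which, for some $\iota\in[b]^T$, the remaining $I$ with $I_T=\iota$ have mass $w\ge\theta^{|T|}r$. The empty set always qualifies. Remove these $I$ as one part, and repeat.

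Let $\pi$ be $\nu$ conditioned on such a part. We claim that for $S\subseteq[k]\setminus T$ and $\kappa\in[b]^S$,

$$\pi(I_S=\kappa)\le\theta^{|S|}\min\Big\{1,\ \frac1{r\tau B^{|T|+|S|}}\Big\}. \tag{6.1}$$

The first bound is trivial for empty $S$, and otherwise follows from the maximality of $T$. For the second, fixing $|T|+|S|$ coordinates leaves $\nu$-mass at most $b^{-|T|-|S|}/\tau$, and we divide by $w\ge\theta^{|T|}r$.

Next, define
$$c_{z_T}(S,\kappa)=\mathbf E\Big[\phi_\omega(x)\prod_{j\in S}x_{j,\kappa_j}\ \Big|\ x_{j,\iota_j}=z_j\text{ for all }j\in T\Big].$$
Bessel's inequality gives $\sum_\kappa c_{z_T}(S,\kappa)^2\le1$. Expanding in the coordinates of $z$ outside $T$, the part contributes $w\sum_{S\subseteq[k]\setminus T}q_S$ to $p_\omega$, where
$$q_S(z)=\prod_{j\in S}z_j\cdot\mathbf E_{I\sim\pi}\big[\mathrm{sign}(a_I(\omega))\,c_{z_T}(S,I_S)\big].$$
The function $q_S$ depends only on the coordinates in $T\cup S$. By the Cauchy–Schwarz inequality, $\|q_S\|_\infty^2\le\max_\kappa\pi(I_S=\kappa)$. So (6.1) gives
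$$\|q_S\|_{\tau,B}\le k^{-|S|}\max\{1,r^{-1/2}\}.$$
Since $\sum_Sk^{-|S|}\le(1+1/k)^k\le e$, the contribution of the part has norm at most $ew\max\{1,r^{-1/2}\}$.

Removing the part lowers the remaining mass from $r$ to $r-w$, and $\max\{1,r^{-1/2}\}$ is nonincreasing in $r$. Summing over the parts,
$$\|p_\omega\|_{\tau,B}\le e\int_0^{r_\omega}\max\{1,r^{-1/2}\}\,dr\le e(1+r_\omega).$$
Averaging over $\omega$ gives $\|p\|_{\tau,B}\le2e$. ■

Because the loss is only a constant factor, the theorem also determines margins that are polynomially large.

**Corollary 16** *Let $h$ be the disjunction of $k\ge2$ bits, and let $b\ge k^4$. For $b^{-k}\le\tau\le1/b$,*
$$\gamma_0(\tau)=\Theta\left(\frac{\log(1/\tau)}{k\log b}\right).$$

**Proof:** Let $s=\lfloor\log_b(1/\tau)\rfloor$, and let $\rho(z)$ be the probability that a random set of $s$ coordinates contains a true bit of $z$. Then $p=\frac12(\rho-\frac s{2k})$ has $\|p\|_{\tau,b}\le1$ and margin $s/(4k)$.

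Conversely, let $B=b/k^2\ge\sqrt b\ge4$ and $t=\log_B(1/\tau)\ge1$. Suppose $p$ has margin $\gamma$ and $\|p\|_{\tau,B}\le1$. Flipping any one bit of the all-false input changes $p$ by at least $2\gamma$. Summing over the $k$ bits, an optimal decomposition satisfies
$$\gamma k\le\sum_S|S|\,\|p_S\|_\infty\le\max_{i\ge0}\frac i{\max\{1,2^{i-t}\}}\le t+1.$$
Both bounds now follow from Theorem 15. ■

Thus at any mass $\tau=b^{-\Theta(1)}$, every zero-error similarity function for disjunctions has $L=\Omega(k^2\log b)$. Winnow makes only $O(k\log b)$ mistakes on this class (Littlestone, 1988). No choice of similarity function at such a mass recovers that guarantee through Definition 1 with $\epsilon=0$.

## 7 Conclusions

We have characterized, up to constant factors, how the best margin of a similarity function can depend on the mass of its reasonable points. The two sample bounds $L$ and $U$ account for all the general laws, and any monotone tradeoff between them occurs. Familiar classes already give very different curves.

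Our tight bounds for explicit classes are in hinge loss, and extending them to margin violations at a constant error rate remains open. It would also be interesting to find an explicit class with the sparsity property of Lemma 11, and to determine whether $b/k^2$ in Theorem 15 can be replaced by $\Omega(b)$.

## A Representations and Similarity Functions

**Proof (of Lemma 4):**

(1) Take $\omega=x'\sim D$, $\phi_\omega=K(\cdot,x')$, and $a_f(x')=f(x')\Pr[R\mid x']/\Pr[R]$.

(2) For a convex combination, let $\omega$ include a random choice of which representation to use. To scale $g_f$, scale $a_f$. To round, append to $\omega$ independent uniform thresholds $t\in[-1,1]$ and $t'\in[0,M]$. Use the feature $\mathrm{sign}(\phi_\omega(x)-t)$, with $\mathrm{sign}(0)=1$, and the weight $M\,\mathrm{sign}(a_f)\mathbf 1[t'<|a_f|]$. This preserves both $g_f$ and $\mathbf E|a_f|$.

(3) Round the features as in (2). Choose $r_f(\omega)$ with $|a_f|\le r_f\le M$ and $\mathbf Er_f=1$. A suitable convex combination of $|a_f|$ and $M$ has these properties. Append a uniform sign $s$, and use the feature $s\phi_\omega$ with the weight
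$$a'_f(\omega,s)=r_f(\omega)+s\,a_f(\omega).$$
Then $0\le a'_f\le2M$, $\mathbf Ea'_f=1$, and $\mathbf E[a'_f\,s\phi_\omega]=g_f$.

(4) The label vector $(f(x'))_{f\in C}$ divides $X$ into finitely many cells. Each cell of positive mass is atomless, so it can be mapped measurably to a variable with the law of $(\omega,s)$ in (3). We thus obtain functions $(\omega(x'),\sigma(x'))$ that have this law and are independent of all the labels. Define
$$K(x,x')=\sigma(x')\,\phi_{\omega(x')}(x),\qquad \Pr[R(x')\mid x']=\frac{a'_f\big(\omega(x'),\,\sigma(x')f(x')\big)}{2M}.$$
For each $f$, the pair $(\omega(x'),\sigma(x')f(x'))$ again has the law of $(\omega,s)$. Hence $\Pr[R]=1/(2M)$, and the score is $\mathbf E[a'_f\,s\phi_\omega(x)]=g_f(x)$. ■
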